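# CONSENSUS WITHOUT LEARNING: A HELLY-TYPE CHARACTERIZATION FOR VC CLASSES AND THE COST OF DETERMINISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding an outcome that everyone accepts can take far fewer questions than learning what each person accepts. For consensus lotteries, this is known when acceptance is linear. We ask which acceptance rules allow it. Each of $n$ agents has a hidden acceptable set from a known finite class and answers accept/reject queries. We measure queries per agent as $n\to\infty$. Among classes of bounded VC dimension, this cost is bounded if and only if the *Helly number* is bounded. For Helly number $h$ and primal and dual VC dimensions at most $v$, we give a deterministic algorithm with cost $O(vh\log h)$. Once $h\ge Cv^3$ for an absolute constant $C$, even bounded-error algorithms have cost $\Omega(\log h)$. Randomized sampling achieves cost $h$, and the gap to deterministic algorithms is real. If agents may impose arbitrarily many, sufficiently precise linear criteria on lotteries over $m\ge5$ alternatives, the randomized cost is at most $m$, while the deterministic cost lies between $\Omega(m^2)$ and $O(m^2\log m)$. Finally, again for bounded VC dimension, we characterize when bounded cost is possible in boundedly many rounds. The criterion is the Helly number with randomization and a mistake bound without it.

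## 1 INTRODUCTION

A deployment plan often needs the approval of every affected stakeholder. The plan may be a lottery over several alternatives, and the only available feedback may be whether a stakeholder accepts a particular proposal. Choo et al. (2026) model each stakeholder by a hidden linear inequality and show that a consensus lottery can be found while learning few of these inequalities. Anonymous (2027) studies the same problem under limited interaction. For two alternatives, that work shows that a constant number of queries per agent suffices in a large population. It also shows that randomization saves rounds but does not improve the order of the total query count.

Many approval processes fall outside this model. A reviewer may check cost, latency, and risk together and report only the overall verdict. The plans that can be implemented may also be restricted. Traffic may come in indivisible units, or two teams may have to randomize their decisions separately.

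Small changes of this kind can matter a great deal. Suppose a plan consists of two yes/no decisions, so there are four alternatives, and every stakeholder is linear. If the decisions may be correlated, a constant number of queries per stakeholder suffices in a large population. If they must be made by independent coins, we show that no algorithm improves on learning every stakeholder by more than a constant factor.

Anonymous (2027) asks when consensus can be found without learning every constraint, and lists richer acceptable sets as an open direction. We study this question for general classes. Which property of the class makes consensus cheap, and when does the saving depend on randomization or on many rounds?

### 1.1 Our Results

The *rate* of an algorithm is its number of queries per agent as $n\to\infty$, with the finite class of acceptable sets held fixed. Three parameters of the class, defined in Section 2, control the rate. The Helly number $h$ is the size of the largest minimal conflict. The dimension $v$ bounds the primal and dual VC dimensions. The objection number $M$ is a mistake bound for proposing outcomes. Answers are noiseless, and we do not count computation.

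**Which classes allow consensus without learning.** Among classes with bounded $v$, the optimal rate is bounded exactly when $h$ is bounded (Theorem 3.1). The upper bound is a deterministic algorithm of rate $O(vh\log h)$, however hard a single agent is to learn (Theorem 3.3). The lower bound is $\Omega(\log h)$ for every class with $h\ge Cv^3$, even with error $1/3$ (Theorem 3.4).

**Randomization reduces total queries.** Suppose each acceptable set is an arbitrary intersection of linear criteria of precision $\varepsilon$. For $m\ge5$ alternatives and sufficiently small $\varepsilon$, the optimal deterministic rate is $m^2$ up to a logarithmic factor, while the randomized rate is at most $m$ (Theorem 3.6). The lower bound holds even when each rejection comes with a violated inequality.

**Which classes allow few rounds.** For bounded $v$, randomized algorithms achieve bounded rate in boundedly many rounds exactly when $h$ is bounded. Deterministic algorithms do so exactly when $M$ is bounded (Theorem 4.1 and Corollary 4.2).

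Table 1: Queries per agent as $n\to\infty$. Randomized lower bounds allow error $1/3$.

| Setting | Deterministic | Randomized |
|---|---|---|
| Every class | $O(vh\log h)$ | at most $h$, in $2h+1$ rounds |
| Every class with $h\ge Cv^3$ | $\Omega(\log h)$ | $\Omega(\log h)$ |
| Many criteria; $m\ge5$, small $\varepsilon$ | $\Omega(m^2)$ and $O(m^2\log m)$ | at most $m$ |
| Linear agents; two independent coins | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

The quadratic lower bound uses agents with many criteria. We do not prove it for agents with a single inequality.

### 1.2 Related Work

**Consensus and preference elicitation.** For linear agents, learning everyone costs $O(nm\log(1/\varepsilon))$ queries, and the improved worst-case bound of Choo et al. (2026) is randomized. Anonymous (2027) obtains the deterministic bound $\Theta(n+\log(1/\varepsilon))$ for $m=2$. Gao et al. (1993) proved a closely related bound for finding extrema with unary predicates. Teh & Goldberg (2026) relax unanimity while keeping linear agents. Blum et al. (2004) compare elicitation with query learning and give examples in which the two differ in difficulty.

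**Helly numbers in learning.** Helly-type parameters govern equivalence queries and proper learning (Balcázar et al., 2002; Kane et al., 2019; Bousquet et al., 2020; Hanneke et al., 2021). We borrow their device of replacing an overwhelming majority by a single point. In our setting the main expense is finding a violated constraint, since each query reaches one agent and returns one bit.

**Sampling and derandomization.** Our randomized algorithm adapts Clarkson (1995), and we include it mainly as a baseline. Deterministic versions of that method, such as Chazelle & Matoušek (1996), read all the constraints, which here would mean learning every agent. Ben-Eliezer & Yogev (2020) show that VC dimension alone does not protect a sample against an adaptively chosen stream. Our algorithm avoids this obstacle by averaging over many agents. Woodworth & Srebro (2016) separate deterministic from randomized oracle complexity for sums of convex functions. Theorem 3.6 gives a separation for intersections of convex sets.

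## 2 PRELIMINARIES

Write $[k]=\{1,\dots,k\}$. A *class* consists of a set $Y$ of proposals, a nonempty set $X\subseteq Y$ of admissible outcomes, and a finite nonempty family $\mathcal A$ of subsets of $Y$. Agent $i\in[n]$ has an unknown acceptable set $A_i\in\mathcal A$. We identify points that belong to exactly the same sets among $X$ and the members of $\mathcal A$. Thus $X$ and $Y$ are finite. Let $L:=\log_2(2|X|)$.

**Queries and consensus.** A query $(i,y)\in[n]\times Y$ reveals whether $y\in A_i$. An algorithm must return a point of $X\cap\bigcap_iA_i$, or NULL if there is none. Randomized costs are worst-case expectations, and a *Las Vegas* algorithm never errs. The queries in a round are chosen before any of them is answered.

**Rates.** An algorithm making $Q(n)$ queries has rate $\limsup_{n\to\infty}Q(n)/n$. Let $\rho_{\rm det}$ and $\rho_{\rm rand}$ be the optimal rates of deterministic algorithms and of algorithms with error at most $1/3$.

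**Helly number and dimension.** A *conflict* is a subfamily of $\mathcal A$ with no common point in $X$. The *Helly number* is the least $h\ge2$ such that every conflict contains a conflict of at most $h$ sets. Let $v$ be the maximum of $1$, the VC dimension of $\mathcal A$, and the VC dimension of the dual family $\{\{A:y\in A\}:y\in Y\}$. If either dimension is bounded, so is the other (Assouad, 1983). The family $\mathcal A^\cap$ of all intersections of members of $\mathcal A$ has the same $h$ and $L$ as $\mathcal A$.

**Objection number.** A *region* is a set $P=X\cap A$ with $A\in\mathcal A^\cap$, including $P=X$. Define $M(\varnothing)=0$ and
$$M(P):=\min_{y\in P}\ \max_{A\in\mathcal A:\ y\notin A}\bigl(1+M(P\cap A)\bigr),$$
where an empty maximum is zero. A minimizer $y$ is an *optimal proposal* for $P$. The *objection number* is $M:=M(X)$. It counts the objections an optimal proposer can face when each objection reveals a set excluding the proposal.

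The next lemma collects standard facts. Its first part is the centerpoint argument, and the bound on $M$ follows Balcázar et al. (2002).

**Lemma 2.1.** *(a) For any $y_1,\dots,y_T\in X$, some $z\in X$ belongs to every $A\in\mathcal A$ for which $|\{t:y_t\notin A\}|<T/h$. (b) $M\le hL$. (c) $M(P\cap A)\le M(P)$ for every region $P$ and every $A\in\mathcal A$.*

We call such a $z$ a *center* of the sequence. Finding it requires no queries.

**Running example.** Let $X=Y=\Delta_m$ be the simplex of lotteries over $m\ge2$ alternatives, and let $1/\varepsilon\ge2$ be an integer. A *linear agent* accepts $\mathbf x$ when $\langle u,\mathbf x\rangle\ge\tau$, where $\tau$ and the entries of $u$ are multiples of $\varepsilon$ in $[0,1]$. This class has $h\le m$ by Helly's theorem, $v\le m$, and $L=O(m^2\log(1/\varepsilon))$. For instance, when $m=3$ and $\varepsilon=1/10$, the demands $x_1\ge0.4$, $x_2\ge0.4$, and $x_3\ge0.4$ form a minimal conflict. A linear agent can be learned with $O(m\log(1/\varepsilon))$ queries (Choo et al., 2026, Lemmas 3.1–3.2). A *polyhedral agent* has an acceptable set in $\mathcal A^\cap$. It applies any number of linear criteria and reports only whether all of them hold.

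## 3 UNRESTRICTED INTERACTION (NUMBER OF QUERIES)

We first place no limit on rounds. A model of acceptance usually gives a collection of classes, such as one for each precision $\varepsilon$. We ask whether one bound on the rate serves the whole collection.

**Theorem 3.1.** *On any collection of classes with bounded $v$, the following are equivalent: (a) $h$ is bounded; (b) $\rho_{\rm det}$ is bounded; (c) $\rho_{\rm rand}$ is bounded.*

Theorem 3.3 below gives (a)$\Rightarrow$(b). The implication (b)$\Rightarrow$(c) is immediate, and Theorem 3.4 gives (c)$\Rightarrow$(a).

### 3.1 Algorithms

With randomization, we can learn a sample so that few agents reject any outcome the sample accepts. We then check $h$ candidates in turn, learning everyone who rejects one.

**Theorem 3.2.** *Suppose one agent can be learned deterministically with $q$ queries in $r$ rounds. There is a Las Vegas algorithm using at most $(h+1)r+h$ rounds and $hn+O(q\sqrt{hnL})$ expected queries. In particular, every class admits rate at most $h$ in $2h+1$ rounds.*

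A deterministic algorithm cannot obtain a representative sample. It may check almost everyone at a candidate before meeting a rejection, and this may happen $M$ times.

We therefore never check a candidate with the whole population. Instead, we build a sequence of proposals, each accepted by a small group. The groups are arranged so that every agent must accept more than a $1-1/h$ fraction of the entire sequence, including proposals it never saw. A center of the sequence is then a consensus.

**Theorem 3.3.** *Let the agents' sets belong to $\mathcal A^\cap$, and let $v,h,M,L$ be the parameters of $\mathcal A$. Suppose that, when agent $i$ rejects $y\in X$, a deterministic routine finds $H\in\mathcal A$ with $A_i\subseteq H$ and $y\notin H$ in at most $q$ queries. Learning the agent is one such routine. Then consensus can be solved deterministically with*
$$O\bigl(n\,vh\log h+(M+h)^2L+Mq\bigr)=O\bigl(n\,vh\log h+h^2L^3+hLq\bigr)$$
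*queries.*

Each agent starts with a sparse schedule of checks. If those checks could have overlooked many rejections, the agent moves to a denser schedule with half the tolerance. The tolerances form a geometric series, so the guarantee holds for every agent. Few agents reach the dense schedules, so the average cost stays bounded (Appendix B.2).

For linear agents, this gives $O(nm^2\log m+m^8\log^3(1/\varepsilon))$ deterministic queries. The theorem also covers indivisible traffic. If admissible lotteries must have probabilities in multiples of $1/K$, then $h\le2^{m-1}$ by the lattice Helly theorem (Doignon, 1973). The rate is therefore bounded independently of $K$ and $\varepsilon$.

### 3.2 Lower Bound

We now show that a large minimal conflict is an obstacle in every class of small dimension.

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. If $\mathcal A$ has a minimal conflict of size $s\ge Cv^3$ and $n\ge3s$, then every algorithm with error at most $1/3$ makes $\Omega(n\log s)$ expected queries on some instance.*

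The proof divides the conflict into common and rare sets, and the algorithm must decide whether every rare set is present. Because the dimension is small, we can choose the division so that no short interview distinguishes a rare agent from a common one.

**Corollary 3.5.** *Let the alternatives be $\{00,01,10,11\}$ and let the agents be linear. Allow queries at any lottery, but require the outcome to be a product distribution. When $\min\{n,1/\varepsilon\}$ is sufficiently large, error $1/3$ requires $\Omega(n\log\min\{n,1/\varepsilon\})$ expected queries. Both optimal rates are $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

Here $h=\varepsilon^{-\Theta(1)}$, so the logarithm in Theorem 3.4 cannot be improved. Appendix B.5 gives a class with $v=1$ whose Las Vegas rate is $\Theta(h)$. It also shows that Theorem 3.1 fails without the assumption on $v$.

### 3.3 Polyhedral Agents: The Benefit of Randomization

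The deterministic bound exceeds the randomized one by a factor of order $v\log h$. For polyhedral agents, this loss is necessary apart from the logarithm.

**Theorem 3.6.** *For every $m\ge5$ there is $\varepsilon_0(m)>0$ such that, for $\varepsilon\le\varepsilon_0(m)$ and $n\ge5m$, every deterministic algorithm for polyhedral agents needs at least $n\lfloor(m-1)/4\rfloor^2/40$ queries. This holds even if each rejection supplies a halfspace that contains the agent's set and excludes the query. Consequently,*
$$\rho_{\rm rand}\le m,\qquad \Omega(m^2)\le\rho_{\rm det}\le O(m^2\log m).$$

The adversary plays $\Theta(m)$ phases. Each phase absorbs $\Theta(m)$ queries per agent while keeping the accepted points of some two agents separated. The adversary then gives up three dimensions to make the earlier acceptances useless, and starts again.

## 4 BOUNDED ADAPTIVITY AND PARALLELISM (NUMBER OF ROUNDS)

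The randomized algorithm needs only $2h+1$ rounds, while the number of rounds in our deterministic algorithm grows with $M$. Some such growth is unavoidable in every class of bounded dimension.

**Theorem 4.1.** *Every class has a deterministic algorithm of rate at most $M$ using at most $2M$ rounds. Conversely, let $c\ge1$ and $R\ge1$. If, for arbitrarily large $n$, some deterministic $R$-round algorithm uses at most $cn$ queries, then $M\le(240c)^{(v+1)^R}$.*

The adversary extends the idea of Anonymous (2027, Lemma C.7), which keeps many agents undecided within an interval of thresholds. A general class has no such ordering. We use a packing bound to find a few sets that imitate every set the adversary might still need.

**Corollary 4.2.** *On a collection of classes with bounded $v$, bounded rate is achievable in a bounded number of rounds with randomization if and only if $h$ is bounded, and deterministically if and only if $M$ is bounded.*

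The same criteria decide whether boundedly many rounds suffice with at most $n$ queries per round, for all $n$ that are large enough in terms of the class. Here randomized rounds are counted in expectation. Indeed, $R$ such rounds use at most $Rn$ queries. Conversely, $Q$ queries in $R$ unrestricted rounds fit into $R+Q/n$ capped rounds.

For linear agents and two alternatives, $h=2$, while $M=\Theta(\log(1/\varepsilon))$ by binary search. The round separation of Anonymous (2027) is thus one instance of a gap between these two parameters.

## 5 CONCLUSION

For classes of bounded VC dimension, the Helly number decides whether consensus in a large population costs a bounded number of queries per agent. Randomization does not change this criterion. It can, however, reduce the cost by a factor proportional to the number of alternatives, and it changes the criterion when rounds are limited.

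Our bounds assume noiseless answers. The deterministic schedule comes from the probabilistic method, and we do not give an efficient construction. The logarithmic gap in Theorem 3.6 remains open, as does the question of whether a single inequality per agent can force a quadratic deterministic rate.

## A ADDITIONAL INFORMATION FOR SECTION 2

### A.1 Standard Tools

We use three facts about a family of VC dimension at most $d$, where $d\ge1$, on a finite probability space.

- **Sauer–Shelah lemma.** The family has at most $\sum_{j\le d}\binom kj\le(k+1)^d$ traces on any $k$ points.
- **Net theorem** (Blumer et al., 1989). For $0<\alpha\le1/2$, a sample of $O((d/\alpha)\log(1/\alpha))$ independent points meets all members of measure at least $\alpha$ with probability at least $7/8$.
- **Packing bound** (Haussler, 1995). If the pairwise symmetric differences in a subfamily have measure greater than $\delta\in(0,1]$, it has at most $e(d+1)(2e/\delta)^d\le(30/\delta)^d$ members.

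We also use the Chernoff bound $\Pr[Z\ge u]\le2^{-u}$ for a sum $Z$ of independent indicators and $u\ge6\,\mathbb EZ$.

### A.2 Proof of Lemma 2.1

*Proof.* (a) Any $h$ of the sets in question together exclude fewer than $T$ terms, so they share a point of $X$. By the definition of $h$, all these sets share a point of $X$.

(b) Let $z$ be a center of the list of points in a nonempty region $P$. It lies in every set containing $P$, so $z\in P$. Any set excluding $z$ excludes at least $|P|/h$ points of $P$. Proposing centers therefore empties the region within $h\ln|X|+1\le hL$ objections.

(c) Use induction on $|P|$; the empty region is trivial. Let $y$ be optimal for $P$. If $y\notin A$, then $M(P\cap A)<M(P)$. Otherwise propose $y$ for $P\cap A$. For every $A'$ excluding $y$, induction gives $M(P\cap A'\cap A)\le M(P\cap A')\le M(P)-1$. □

## B PROOFS FOR SECTION 3

### B.1 Proof of Theorem 3.2

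*Proof.* Draw $s=\lceil\sqrt{hnL}\rceil$ agents independently and uniformly, and learn them in parallel. For $j=1,\dots,h+1$, choose $y_j\in X$ accepted by all learned agents, returning NULL if none exists. If $j\le h$, query everyone at $y_j$ and learn all rejecting agents in parallel. Finally, return a center of $y_1,\dots,y_{h+1}$.

An agent that rejects a candidate accepts all later ones. It therefore rejects at most $1<(h+1)/h$ candidates and accepts the center. An answer of NULL is also correct. The round count is immediate.

Let $\phi$ be the largest fraction of agents rejecting an outcome that the sample accepts, with $\phi=0$ if there is no such outcome. A union bound gives $\Pr[\phi>a]\le|X|e^{-as}$, so $\mathbb E\phi\le(1+\ln|X|)/s\le L/s$. The expected number of learned agents is at most $s+hnL/s=O(\sqrt{hnL})$. The checks cost $hn$ queries. For the last claim, learn an agent in one round by querying all of $Y$. □

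### B.2 Proof of Theorem 3.3

We first construct the groups.

**Lemma B.1.** *Let $T=h2^\lambda$ for an integer $\lambda\ge1$. There are deterministic rules choosing $G_t\subseteq[n]$ from $y_1,\dots,y_{t-1}$ such that, for every sequence $(y_1,\dots,y_T)\in X^T$:*

1. *$|G_t|=O(n\,vh\log h/T+TL)$ for every $t$.*
2. *For every agent $i$, any $A\in\mathcal A$ that contains $y_t$ whenever $i\in G_t$ excludes fewer than $T/h$ terms of the sequence.*

*Proof.* Call the indices $t\in[T]$ *slots*. Give each agent its own sets $S_1,\dots,S_\lambda\subseteq[T]$, chosen below, and let $S_{\lambda+1}=[T]$. An agent starts at level one. While at level $\ell$, it belongs to $G_t$ exactly when $t\in S_\ell$.

After each slot, consider an agent at level $\ell\le\lambda$. Let $J$ be the interval of slots it has spent at that level. Promote it to level $\ell+1$ if, for some $A\in\mathcal A$, the set
$$F(J,A):=\{t\in J:y_t\notin A\}$$
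has at least $2^{\lambda-\ell}$ elements and is disjoint from $S_\ell$.

**Property 2.** This holds for every choice of the sets $S_\ell$. Let $A$ satisfy the hypothesis. The slots it excludes while the agent is at level $\ell$ avoid $S_\ell$. For $\ell\le\lambda$ there are at most $2^{\lambda-\ell}$ of them, since reaching that number causes promotion. At level $\lambda+1$ there are none. The total is at most $2^\lambda-1<T/h$.

**Property 1.** Fix a sequence in $X^T$. Consider the family of all $F(J,A)$, where $J$ ranges over intervals and $A$ over $\mathcal A$. It has at most $(k+1)^2\sum_{j\le v}\binom kj$ traces on $k$ slots, so its VC dimension is $O(v)$.

Let $p_\ell=\lceil C_0vh2^\ell\log(h2^\ell)\rceil$ for a large absolute constant $C_0$. For $\ell\le\lambda$, form $S_\ell$ from $p_\ell$ independent uniform slots, independently across levels and agents. Promotion from level $\ell$ requires $S_\ell$ to miss a member of the family with measure at least $2^{\lambda-\ell}/T=1/(h2^\ell)$. By the net theorem, this has probability at most $1/8$. This necessary event depends only on $S_\ell$ and the fixed sequence.

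For an agent to be in $G_t$ at level $\ell$, these events must occur at all lower levels, and $t$ must lie in $S_\ell$. We have $\Pr[t\in S_\ell]\le p_\ell/T$, also for $\ell=\lambda+1$. Independence gives
$$\Pr[i\in G_t]\le\frac pT,\qquad p:=\sum_{\ell\ge1}8^{1-\ell}p_\ell=O(vh\log h).$$

For the fixed sequence, different agents are independent. The Chernoff bound therefore gives
$$\Pr\bigl[|G_t|\ge6np/T+TL\bigr]\le2^{-TL}=2^{-T}|X|^{-T}.$$
There are $T|X|^T$ choices of a slot and a sequence, so the union bound is less than one. Fix sets for which none of these events occurs. □

**Algorithm 1** Consensus from small groups

```
P ← X
for t = 1, ..., T do
    Compute G_t from y_1, ..., y_{t-1} using Lemma B.1.
    repeat
        Query every agent in G_t at an optimal proposal y for P.
        if some agent i rejects then
            Find H in 𝒜 with A_i ⊆ H and y ∉ H, and set P ← P ∩ H.
            if P is empty then return NULL
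    until no agent rejects
    y_t ← y
return a center of y_1, ..., y_T
```

*Proof of Theorem 3.3.* Run Algorithm 1 with the least $\lambda\ge1$ for which $T=h2^\lambda\ge M$. Then $T=O(M+h)$.

The region $P$ contains every consensus, so NULL is correct. Otherwise, fix an agent $i$. Every $H\in\mathcal A$ containing $A_i$ contains $y_t$ whenever $i\in G_t$. By Lemmas B.1 and 2.1(a), it contains the returned center. Since $A_i$ is an intersection of such sets, the agent accepts.

Each failed pass through the repeat loop lowers $M(P)$ by at least one. There are thus at most $M$ failed passes and $T$ successful ones. The group queries cost $O(n\,vh\log h+T^2L)$, and finding the sets $H$ costs at most $Mq$. Finally, $M\le hL$. □

### B.3 Proof of Theorem 3.4

*Proof.* Label the sets of the minimal conflict by *types* $1,\dots,s$, and use only these types. An instance is infeasible exactly when every type occurs. By constantly many repetitions and a majority vote, we obtain an algorithm deciding feasibility with error at most $10^{-5}$. Let $Q$ be its worst-case expected cost. Put $t=\lfloor\frac18\log_2s\rfloor$ and $\sigma=s^{3/4}$, and suppose that $Q\le tn/200$. We discard the null set of random seeds on which some execution does not terminate.

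**A balanced division.** Each proposal is accepted by a subset of $[s]$, and at most $(s+1)^v$ such subsets occur. A *cell* is an intersection of at most $t$ of these subsets and their complements. We count $[s]$ as a cell. There are $\exp(O(v\log^2s))$ cells.

Place each type independently and uniformly in $U$ (common) or $W$ (rare). By Hoeffding's inequality, a fixed cell $Z$ violates
$$\bigl||Z\cap U|-|Z\cap W|\bigr|\le\sigma\tag{1}$$
with probability at most $2e^{-\sqrt s/2}$. Since $v\le s^{1/3}$ and $s\ge C$, for large $C$ some division satisfies (1) for every cell. Fix it. Let $k=|W|$ and $b=n-2k$. Both $k$ and $|U|$ lie in $[s/3,2s/3]$, so $|U|\le2k$ and $b\ge n/2$.

Define a distribution $\mathcal D_0$ by assigning the following roles to the agents uniformly at random:

- one *representative* of each type in $W$;
- $k$ *decoys*, with independent uniform types in $W$;
- $b$ *common agents*, with independent uniform types in $U$.

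Every such instance is infeasible.

At the end of an execution, let $C_i\subseteq[s]$ be the types consistent with agent $i$'s answers. Call the agent *exposed* if it received more than $t$ queries or $|C_i|<3\sigma$. For an unexposed agent, $C_i$ is a cell, and (1) gives
$$|C_i\cap U|>0,\qquad|C_i\cap W|\le2|C_i\cap U|.\tag{2}$$

**Decoys are rarely exposed.** Choose one decoy. Fix the seed, the roles, and all other agents' types, and let this agent's type vary over $[s]$. Follow the execution until it stops or is about to give this agent its $(t+1)$st query. This partitions $[s]$ into at most $2^t$ cells.

Let $Z$ be the union of the cells on which the execution continues. By (1), $|Z\cap W|\le|Z\cap U|+2^t\sigma$. Outside $Z$, at most $3\cdot2^t\sigma$ types lead to exposure.

Averaged over the fixed choices, $|Z\cap U|/|U|$ is the probability that this agent receives more than $t$ queries when its type is instead drawn from $U$. It is then one of $b+1$ exchangeable agents, so this probability is at most $Q/(t(b+1))$. Hence, for large $C$,
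$$\Pr_{\mathcal D_0}[\text{the decoy is exposed}]\le\frac{|U|}{k}\cdot\frac{Q}{t(b+1)}+\frac{4\cdot2^t\sigma}{k}\le0.02+12s^{-1/8}\le0.025.$$

Call $j\in W$ *paired* if exactly one decoy has type $j$. This has probability $(1-1/k)^{k-1}\ge1/e$. Given the instance and the seed, each of the two holders of a paired type is equally likely to be the decoy. The expected number of paired types with an exposed holder is therefore at most $2\cdot0.025k=0.05k$.

**Many types leave little evidence.** A *transcript* records the answers and also the types of all exposed agents. For an exposed agent, replace $C_i$ by the singleton of its type. For a fixed seed, the instances producing a transcript are then exactly $\prod_iC_i$. Define
$$\beta_i=\frac{|C_i\cap U|}{|U|},\qquad a_j=\frac1b\sum_{i\text{ unexposed},\ j\in C_i}\frac1{\beta_i}.$$
By (2), $\sum_{j\in W}a_j\le2|U|n/b\le8k$. Thus at most $k/10$ rare types have $a_j>80$.

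Let $\mathcal E_j$ be the event that the output is NULL, no exposed agent has type $j$, and $a_j\le80$. The seed and the transcript determine this event. The preceding estimates give
$$\frac1k\sum_{j\in W}\Pr_{\mathcal D_0}[\mathcal E_j\text{ and }j\text{ is paired}]\ge\frac1e-0.05-0.1-10^{-5}>0.2.\tag{3}$$

**Removing one type.** We finish with a rectangle comparison in the style of Razborov (1992). Let $\mathcal D_j$ have one representative of each type in $W\setminus\{j\}$, $k-1$ decoys uniform on $W\setminus\{j\}$, and $b+2$ common agents. Its instances are feasible. Changing two uniformly chosen common agents to type $j$ produces the instance distribution $\mathcal D_0$ conditioned on $j$ being paired.

Fix the seed, the positions and types of the rare agents under $\mathcal D_j$, and a transcript in $\mathcal E_j$. If these agents contradict the transcript, its probability is zero both before and after the change. Otherwise, its probability before the change is $\prod_l\beta_l$, where $l$ ranges over the common agents. After the change, it is
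$$\frac1{(b+2)(b+1)}\sum_{\substack{i\ne i'\text{ common}\\ j\in C_i\cap C_{i'}}}\ \prod_{l\ne i,i'}\beta_l\ \le\ a_j^2\prod_l\beta_l.$$
The inequality uses the fact that every agent with $j\in C_i$ is unexposed and hence has $\beta_i>0$.

Summing over transcripts and averaging gives $\Pr_{\mathcal D_0}[\mathcal E_j\mid j\text{ is paired}]\le6400\Pr_{\mathcal D_j}[\mathcal E_j]$. By (3), under some $\mathcal D_j$ the algorithm returns NULL with probability greater than $0.2/6400>10^{-5}$. This contradicts its error bound, so $Q>tn/200$. □

### B.4 Proof of Corollary 3.5

*Proof.* An inequality $\langle\mathbf a,\mathbf x\rangle\ge0$ with integer coefficients $|a_j|\le\lfloor1/(2\varepsilon)\rfloor$ defines a linear agent. To see this, take $\tau=\varepsilon\lfloor1/(2\varepsilon)\rfloor$ and $u_j=\tau+\varepsilon a_j$.

Let $K=\lfloor\min\{n/3-3,\ \varepsilon^{-1/2}/2\}\rfloor$. Consider the constraints $x_{10}\ge x_{01}$, $x_{01}\ge x_{10}$, and
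$$K^2x_{11}-2jK(x_{10}+x_{11})+j^2-1\ge0\qquad(j=0,\dots,K).$$
After we write the constant term as a multiple of the sum of the coordinates, all coefficients have absolute value at most $2K^2$. These constraints therefore define linear agents.

The first two constraints force both coins to have the same bias $p$. Constraint $j$ then says $|Kp-j|\ge1$. No $p\in[0,1]$ satisfies all of them, while $p=j/K$ violates only constraint $j$. Hence there is a minimal conflict of size between $K+1$ and $K+3$. Since $v\le4$, Theorem 3.4 gives the lower bound. Learning every agent gives the upper bound on both rates. □

### B.5 Two Examples

**The rate can be linear in $h$.** Let $X=Y=[h]$, and let $\mathcal A$ consist of $X$ and the sets $X\setminus\{j\}$. This class has $v=1$ and Helly number $h$. Give the $h$ proper subsets to distinct random agents, and give $X$ to everyone else.

A Las Vegas algorithm must see all $h$ rejections, since otherwise its answers also fit a feasible instance. Given the seed and the other holders, the holder of $X\setminus\{j\}$ is uniform among $n-h+1$ agents. It answers like an agent holding $X$ until it is asked about $j$. Finding it takes at least $(n-h+1)/2$ expected queries at $j$. Summing over $j$ gives rate at least $h/2$.

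**The dimension assumption is needed.** Take any class. For each subfamily of $\mathcal A$, add to $Y\setminus X$ a proposal accepted by exactly that subfamily. The Helly number is unchanged. One query now tells whether an agent's set is among those already learned. Learning only the new sets gives rate at most one.

### B.6 Proof of Theorem 3.6

*Proof.* The upper bounds follow from Theorem 3.2, applied to $\mathcal A^\cap$, and Theorem 3.3.

For the lower bound, put $k=\lfloor(m-1)/4\rfloor$. A quantity is *bounded* if it is bounded in terms of $m$ alone. An affine function is bounded if its coefficients are. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly over $n$ and the algorithm.

**Quantized hulls.** For $S\subseteq\Delta_m$, let $\operatorname{cl}(S)$ be the intersection of all linear acceptable sets containing $S$. We claim that, for a bounded affine function $f$,
$$f\ge0\text{ on }S\quad\Longrightarrow\quad f\ge-o(1)\text{ on }\operatorname{cl}(S).\tag{4}$$
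Write $f(\mathbf x)=\sum_jf_jx_j$ with $|f_j|\le\Gamma$, where $\Gamma>0$ is bounded. Let $N=\lfloor1/(2\varepsilon)\rfloor$ and $a_j=\lceil Nf_j/\Gamma\rceil$. As in Appendix B.4, the inequality $\langle\mathbf a,\mathbf x\rangle\ge0$ defines a linear acceptable set. This set contains $S$, and $f\ge-\Gamma/N$ on it. This proves (4).

**Coordinates.** The simplex contains a $4k$-dimensional rational coordinate cube, which we rescale to $[0,1]^{4k}$. Let $\Pi\subseteq[0,1]^2$ be a rational convex polygon with $k^2+2$ vertices, and let
$$K=\Pi^k\times[0,1]^{2k}.$$
For small $\varepsilon$, the rational polytope $K$ is a polyhedral acceptable set. Call the last $2k$ coordinates the *main coordinates*.

For each vertex $w$ of $\Pi$, fix an affine function $\psi_w$ that is nonnegative on $\Pi$ and vanishes there only at $w$. Scale these functions so that the *caps* $\Pi\cap\{\psi_w<1\}$ are disjoint. Let $\Psi\ge1$ bound all of them on $\Pi$.

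**The adversary.** The adversary maintains a shrinking nonempty set $P\subseteq K$. Let $E_i$ be the set of points agent $i$ has accepted. Queries to this agent are answered according to its *tentative set* $\operatorname{cl}(E_i\cup P)$. An acceptance does not change this set, and shrinking $P$ can only shrink it. Hence tentative sets stay inside $K$ and remain consistent with all earlier answers. A rejection can be accompanied by a linear acceptable set that contains the tentative set and excludes the query.

Divide the queries into $k$ phases, each consisting of $T=k^2$ slots of $s=\lfloor n/(20k)\rfloor$ queries. Since $n\ge20k$, the total $k^3s$ lies between $nk^2/40$ and $nk^2/20$. Suppose the algorithm always stops within this total, and pad its execution with arbitrary queries.

During phase $p$, the adversary keeps
$$P=\{w_1\}\times\dots\times\{w_{p-1}\}\times\Pi^{k-p+1}\times D.$$
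Here $D$ is a Euclidean ball of dimension $2k-p+1$ in the main coordinates. Its radius depends only on $k$ and the number of completed slots. Initially $D$ is the inscribed ball of the cube. The set $P$ changes only between slots.

At the end of phase $p$, choose the vertex $w_p$ whose cap contains the $p$th polygon coordinate of the fewest queries so far. Write $\psi_p$ for $\psi_{w_p}$ applied to that coordinate, and put $\psi_0=0$. At this time, at most $n/20$ agents have accepted a point with $\psi_p<1$. Call them *spoiled* for phase $p+1$. No agent is spoiled for phase one.

**Keeping pairs separated.** Fix a phase $p$ and write $\psi=\psi_{p-1}$. Thus $\psi\ge0$ on $K$ and $\psi=0$ on $P$. An ordered pair $(i,j)$ of distinct agents is *alive* if:

1. neither agent is spoiled;
2. each has received at most $k/2$ queries in this phase;
3. no slot of this phase has queried both;
4. the pair has not been *cut* in this phase, as defined below.

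We maintain the following between slots. For each alive pair, there are a bounded affine function $g$ of the main coordinates and a bounded $\mu\ge0$ such that
$$g+\mu\psi\ge1\text{ on }E_i,\qquad-g+\mu\psi\ge1\text{ on }E_j,\tag{5}$$
$$g=0\text{ at the center of }D,\qquad|g|\le1/4\text{ on }D.\tag{6}$$
At the start of the phase, $g=0$ and $\mu=1$ work by condition 1.

Consider a pair that was alive before a slot and satisfies conditions 1–3 after it. By symmetry, assume $j$ was not queried in the slot. Before the slot, $g+\mu\psi\ge-1/4$ on $E_i\cup P$. By (4), for small $\varepsilon$ every newly accepted point of agent $i$ satisfies $g+\mu\psi\ge-1/2$. Hence $g_1=4g+3$ and $\mu_1=4\mu$ satisfy (5) after the slot.

To restore (6), we move the ball. In the concentric ball of half the radius, place $10kT$ candidate centers, any $k+1$ of which are affinely independent. This is possible because $\dim D\ge k$. Use a scaled isometric copy of one fixed configuration. By compactness, there is $\delta>0$, depending only on $k$ and the radius, such that no affine subspace of dimension at most $k-1$ passes within distance $\delta$ of $k+1$ candidates.

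For the pair under consideration, let $F$ be the affine hull of the main coordinates of the points its agents accepted in this phase. There are at most $k$ such points. A candidate *cuts* the pair if it is within distance $\delta$ of $F$. Each pair is cut by at most $k$ candidates, so some candidate $c$ cuts at most $n^2/(10T)$ pairs. Choose it as the new center, and declare those pairs cut.

For an uncut pair, choose an affine function $\varphi$ with $\varphi=0$ on $F$, $\varphi(c)=1$, and gradient of norm at most $1/\delta$. If $F$ is empty, take $\varphi=1$. Set
$$g_2=g_1-g_1(c)\varphi,\qquad\mu_2=\mu_1+\max_K|g_1(c)\varphi|.$$
On points accepted in this phase, $g_2=g_1$ and $\psi\ge0$. On points accepted earlier, $\psi\ge1$, so the increase in $\mu$ covers the change in $g$. Thus $g_2$ and $\mu_2$ satisfy (5), and $g_2(c)=0$.

The bounds on $g_2$ are the same for all pairs. We can therefore fix in advance a radius, at most half the old one, for which (6) holds. Take the ball of this radius around $c$ in the affine hull of $D$. There are only $k^3$ slots, so all these quantities remain bounded.

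**Ending a phase.** A phase contains at most $nk/20$ queries, so at most $n/10$ agents receive more than $k/2$ of them. At least $0.85n$ agents therefore satisfy conditions 1 and 2. They form at least $0.72n^2$ ordered pairs. Of these, at most $n\le n^2/20$ repeat an agent, at most $Ts^2\le n^2/400$ share a slot, and at most $n^2/10$ are cut. Some pair $(i,j)$ is still alive.

Let $g$ and $\mu$ belong to this pair. By (6), we can replace $D$ by a concentric ball of the same radius and one lower dimension on which $g=0$. Also fix the $p$th polygon coordinate of $P$ at $w_p$. Now $g$, $\psi_{p-1}$, and $\psi_p$ all vanish on $P$. Since $\psi_p\le\Psi$ on $K$, (5) gives
$$g+\mu\psi_{p-1}-\psi_p/\Psi\ge0\text{ on }E_i\cup P,\qquad-g+\mu\psi_{p-1}-\psi_p/\Psi\ge0\text{ on }E_j\cup P.$$
Apply (4) to both inequalities and add them. Every point $\mathbf x$ that lies in all tentative sets, now or later, satisfies
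$$\psi_p(\mathbf x)\le\Psi\mu\,\psi_{p-1}(\mathbf x)+o(1).\tag{7}$$

**Two indistinguishable instances.** After phase $k$, consider the instances
$$A_i=\operatorname{cl}(E_i\cup P)\qquad\text{and}\qquad A_i'=\operatorname{cl}(E_i).$$
Both agree with every answer and every supplied halfspace. The first is feasible, because all its sets contain $P$.

Suppose $\mathbf x$ is a consensus for the second. It lies in all tentative sets, so (7) and $\psi_0=0$ give $\psi_k(\mathbf x)=o(1)$. By the choice of $w_k$, however, some agent has $\psi_k\ge1$ on all of $E_i$. Then (4) gives $\psi_k(\mathbf x)\ge1-o(1)$, a contradiction for small $\varepsilon$. The second instance is thus infeasible, and the algorithm errs on one of the two. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Theorem 4.1

*Proof.* **Upper bound.** Start with $P=X$. While $M(P)>0$, query everyone at an optimal proposal, and return it if all accept. Otherwise learn one rejecting agent in one round and intersect $P$ with its set. There are at most $M$ iterations. When $M(P)=0$, either $P$ is empty and we return NULL, or we return a point of $P$ that lies in every member of $\mathcal A$. The cost is at most $M(n+|Y|)$ queries in $2M$ rounds.

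**Lower bound.** Put $\gamma_0=1$ and $k_R=1$. For $r\in[R]$, define
$$K_r=(60c/\gamma_{r-1})^v,\qquad\gamma_r=\frac{\gamma_{r-1}}{4K_r},\qquad k_{r-1}=2K_rk_r.$$
Then $240c/\gamma_r\le(240c/\gamma_{r-1})^{v+1}$, so $k_0\le1/\gamma_R\le(240c)^{(v+1)^R}$. It suffices to obtain a contradiction from $M>k_0$.

We construct regions $X=P_0\supseteq\dots\supseteq P_R$. Call $A\in\mathcal A$ *$r$-live* if $M(P_r\cap A)\ge M(P_r)-k_r$. After round $r$, the following will hold:

1. $M(P_r)>k_r$.
2. Every $r$-live set is consistent with the answers of at least $\gamma_rn$ agents.
3. If $r\ge1$, every agent has a tentative set in $\mathcal A$ that contains $P_r$ and is consistent with its answers.

These hold for $r=0$. Suppose the algorithm has chosen the queries of round $r$. The earlier answers fit an instance, so at most $cn$ queries have been chosen in total. Call two sets *close* if at most $\gamma_{r-1}n/2$ agents have a query, in this or an earlier round, in their symmetric difference.

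Start with $P=P_{r-1}$ and an empty list. While some set $A$ satisfies $M(P\cap A)\ge M(P)-k_r$ and is close to no listed set, list it and replace $P$ by $P\cap A$. Let $P_r$ be the final region. The list is nonempty, by property 1 and the definition of $M$.

Under the uniform distribution on the chosen queries, any two listed sets differ on measure greater than $\gamma_{r-1}/(2c)$. By the packing bound, the list has at most $K_r$ members. If there are no queries, it has one member. Therefore
$$M(P_r)-k_r\ge M(P_{r-1})-(K_r+1)k_r\ge M(P_{r-1})-k_{r-1}.$$
This proves property 1. With Lemma 2.1(c), it also shows that every $r$-live set is $(r-1)$-live.

Each agent now draws an independent uniform set from the list. It adopts this set if the set fits its earlier answers, and otherwise keeps its previous tentative set. In round one, every agent adopts its draw. Answering by the tentative sets gives property 3.

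Let $A$ be $r$-live. Since the listing stopped, $A$ is close to some listed set $A'$. By property 2 for the previous round, at least $\gamma_{r-1}n/2$ agents are consistent with $A$ and have no query distinguishing $A$ from $A'$. Any of them that draws $A'$ adopts it and remains consistent with $A$. The expected number doing so is at least $\gamma_{r-1}n/(2K_r)=2\gamma_rn$. By the lower-tail Chernoff bound, fewer than $\gamma_rn$ do so with probability at most $e^{-\gamma_rn/4}$. For large $n$, a union bound over $\mathcal A$ gives draws satisfying property 2. Fix those draws.

After round $R$, the region $P_R$ is nonempty by property 1. The tentative sets form a feasible instance, so the algorithm cannot return NULL. Suppose it returns $x\in X$. If $x\in P_R$, the definition of $M(P_R)$ gives an $R$-live set excluding $x$, because $k_R=1$. If $x\notin P_R$, one of the listed sets excludes $x$. That set contains $P_R$ and is therefore $R$-live.

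In either case, property 2 lets us give this set to one agent without changing any answer. The output is wrong on the resulting instance. □

### C.2 Proof of Corollary 4.2

*Proof.* The randomized statement follows from Theorems 3.2 and 3.4. If $M$ is bounded, the first part of Theorem 4.1 gives the deterministic algorithm. Conversely, suppose every class has a deterministic $R$-round algorithm of rate at most $\rho$. Its cost is at most $(\rho+1)n$ for large $n$. The second part of Theorem 4.1 then bounds $M$ in terms of $\rho$, $R$, and $v$. □
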